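\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\sH}{\mathbb{H}}
\newcommand{\sR}{\mathbb{R}}
\newcommand{\sC}{\mathbb{C}}
\newcommand{\vh}{\bm{h}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Arity Reduction for Janossy Pooling:\\
Tight Bounds for Every Alphabet and Input Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Janossy pooling of arity $k$ averages a kernel over all $k$-tuples drawn from an input
sequence. Murphy et al.\ proved that each arity represents strictly more functions than the one
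below it. We determine how much of this hierarchy survives approximation. Let the input consist
of $n>k$ symbols from an alphabet of size $q$, and put $\kappa=kn/(n-k)$ and
$t=q+\log(1/\eps)$. The arity needed to approximate, within $\eps$, every $k$-ary pooling of a
kernel bounded by $1$, using a kernel bounded by $W$, is
\[
\Theta\Big(\min\Big\{k,\ \sqrt{\kappa t}+\frac{\kappa t}{\log W}\Big\}\Big),
\]
with absolute constants in all five parameters. Earlier estimates of this kind, from the theory
of secret sharing, concern binary alphabets. We also bound the distance between adjacent
arities, and obtain tight bounds for polynomial decoders and for Lipschitz kernels on
continuous inputs.
\end{abstract}

\section{Introduction}

A network that acts on a multiset must at some point merge its elements in a way that ignores
their order. DeepSets \citep{zaheer} adds up features of single elements. The $k$-ary Janossy
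pooling of \citet{murphy} averages features of $k$ elements at a time, which lets the layer
model interactions at a cost of about $n^k$ terms for $n$ elements. It is therefore useful to
know when a smaller arity would do.

Let $\vh=(h_1,\dots,h_n)$ be a sequence with entries in a set $\sH$, and let $\Pi_n$ be the set
of permutations of $\{1,\dots,n\}$. For $k\le n$, the Janossy pooling of a \emph{kernel}
$f:\sH^k\to\sR$ is
\begin{equation}\label{eq:pool}
J_nf(\vh)=\frac1{n!}\sum_{\pi\in\Pi_n}f(h_{\pi(1)},\dots,h_{\pi(k)}).
\end{equation}
\citet{murphy} allow the kernel to depend on $n$, so each length can be treated separately. We
write $\cF_k$ for the space of functions \eqref{eq:pool} on $\sH^n$, with $\cF_0$ the constants.
Vector-valued kernels can be handled one coordinate at a time. Throughout, $\|\cdot\|_\infty$ is
the supremum norm and logarithms are natural.

Theorem~2.1 of \citet{murphy} says that arity $k$ is strictly more expressive than arity $k-1$
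whenever $|\sH|>1$. The separation is exhibited at length $n=k$ and concerns exact
representation. It leaves open how far apart the levels are, and what happens on longer inputs,
where $k$-ary pooling is meant to be used. The answer turns out to depend strongly on the size of
$\sH$, which plays no role in the exact statement.

\paragraph{Contributions.}
We replace the strict inclusion by a quantitative law.
(a) We find, up to absolute constants, the least arity that approximates all bounded $k$-ary
poolings, jointly in the alphabet size, the input length, the arity, the error and the magnitude
of the new kernel (Theorem~\ref{thm:main}). For $n\ge2k$, constant error and unrestricted
magnitude, it is $\Theta(\min\{k,\sqrt{k|\sH|}\})$.
(b) For the adjacent levels $k-1$ and $k$, we show that the separation is nearly maximal at every
length when $|\sH|\gg k^4$, and negligible on long inputs when $|\sH|\ll k^2$
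(Theorem~\ref{thm:adj}).
(c) We deduce the degree that a polynomial decoder needs in order to compensate for low arity,
and the arity needed for Lipschitz kernels on $[0,1]^D$.

The closest earlier results are those of \citet{bmtw}, \citet{hv} and \citet{w21,w26}, which
treat the case $|\sH|=2$ in a dual form. Section~\ref{sec:related} makes the comparison.

\section{Arity Reduction}

Unless stated otherwise, $\sH$ is finite and has $q\ge2$ elements.

\begin{definition}[Reduced arity and gap]
Let $1\le k\le n$, $\eps>0$ and $W\in[1,\infty]$. The \emph{reduced arity} $A_{q,n}(k,\eps,W)$
is the least $j$ such that for every $f:\sH^k\to[-1,1]$ there is a $g:\sH^j\to\sR$ with
\[
\|g\|_\infty\le W\qquad\text{and}\qquad\|J_nf-J_ng\|_\infty\le\eps .
\]
We omit $W$ when it is infinite. The \emph{gap} between levels $k$ and $j$ is
\[
\Gamma_{q,n}(k,j)=\sup_{f:\sH^k\to[-1,1]}\ \inf_{G\in\cF_j}\|J_nf-G\|_\infty\ \in[0,1].
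\]
\end{definition}

Thus $A_{q,n}(k,\eps)$ is the least $j$ with $\Gamma_{q,n}(k,j)\le\eps$, and the separation of
\citet{murphy} reads $\Gamma_{q,k}(k,k-1)>0$. For $k<n$ we set
\begin{equation}\label{eq:kappa}
\kappa=\frac{kn}{n-k},\qquad\text{so that}\qquad \kappa>k\quad\text{and}\quad
\frac{k^2}{\kappa}\le\min\{k,n-k\}\le\frac{2k^2}{\kappa}.
\end{equation}

\begin{restatable}{theorem}{mainthm}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. For all $q\ge2$, $1\le k<n$,
$0<\eps\le1/4$ and $2\le W\le\infty$, writing $t=q+\log(1/\eps)$,
\[
c\,\min\Big\{k,\ \sqrt{\kappa t}+\frac{\kappa t}{\log W}\Big\}
\ \le\ A_{q,n}(k,\eps,W)\ \le\
C\,\min\Big\{k,\ \sqrt{\kappa t}+\frac{\kappa t}{\log W}\Big\}.
\]
\end{restatable}

\begin{remark}[When the hierarchy collapses]
For $W=\infty$, the arity can be reduced to $o(k)$ if and only if $t=o(\min\{k,n-k\})$. The
reduction is paid for in magnitude. If $n\ge2k$ and $s$ lies between a large constant and a small
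multiple of $\sqrt{k/t}$, then dividing the arity by $s$ requires, and is achieved by, kernels of
size $W=e^{\Theta(st)}$.
\end{remark}

Theorem~\ref{thm:main} rests on the four propositions below. Their proofs, and those of the two
theorems, are in Appendix~\ref{app}.

\subsection{Reduction through Harmonic Decomposition}

Pooling is an expectation over a sample drawn without replacement. We realize this sampling rule
as the diagonal of a spectral projection of an operator $T$ with unitary symmetry. Replacing the
projection by a polynomial of degree $\ell$ in $T$ produces a pooling of arity $\ell$, and the
symmetry gives the same error bound at every input. The problem in $q$ variables thus becomes a
problem about one univariate polynomial.

\begin{restatable}{proposition}{upperprop}\label{prop:upper}
If $1\le k<n$ and $\tau\ge q$ is an integer, then
$A_{q,n}(k,e^{-\tau})\le13\sqrt{\kappa\tau}$.
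\end{restatable}

The resulting kernel may be very large. Spreading it over more arguments makes it smaller.

\begin{restatable}{proposition}{sizeprop}\label{prop:size}
Let $G\in\cF_\ell$ with $\ell\ge1$, and let $2\ell\le j\le n$. Then $G=J_ng$ for a $j$-ary kernel
$g$ with $\|g\|_\infty\le8^{q-1}e^{2\ell^2/j}\|G\|_\infty$.
\end{restatable}

\subsection{Separation through Counting and Winding}

The two summands of $t$ come from different obstructions. The first is a dimension count. A
distribution with few atoms can imitate the uniform distribution on multisets as far as $\cF_j$
can tell, while a sample of size $k$ tells the two apart.

\begin{restatable}{proposition}{countprop}\label{prop:count}
If $1\le k<n$, then $A_{q,n}(k,1/2)\ge10^{-5}\min\{k,\sqrt{\kappa q}\}$.
\end{restatable}

The second uses the product kernel of \citet{murphy}, evaluated on two points of the unit
circle. Its pooling winds around the origin many times without coming too close to it.

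\begin{restatable}{proposition}{windprop}\label{prop:wind}
If $1\le k<n$ and $0<\eps\le1/2$, then
$A_{q,n}(k,\eps)\ge\frac1{2\pi}\min\{k,\sqrt{\kappa\log(1/\eps)}\}$.
\end{restatable}

\subsection{Separation of Adjacent Levels}

Theorem~\ref{thm:main} measures arity up to a constant factor. The next result concerns the single
step from $k$ to $k-1$, and in particular gives strict inclusion at every length.

\begin{restatable}{theorem}{adjthm}\label{thm:adj}
For $q\ge2$ and $2\le k\le n$,
\[
\max\Big\{2^{1-k},\ 1-\frac{k(k-1)}{\sqrt q}\Big\}\ \le\ \Gamma_{q,n}(k,k-1)\ \le\
\exp\Big(-\frac{k(k-1)}{2q+4k}\Big)+\frac{k(k-1)}n .
\]
Moreover, $\Gamma_{q,n}(k,k-1)=1$ if $q\ge4n^2$.
\end{restatable}

The two lower bounds are applications of Chebyshev's extremal theorem and of the scheme of
\citet{shamir}. They extend to infinite $\sH$ by restriction to a finite subset. On such a space,
at every length, some bounded $k$-ary pooling is approximated no better by $\cF_{k-1}$ than by
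the zero function.

\section{Consequences for Networks}

\subsection{Polynomial Decoders}

Corollary~2.1 of \citet{murphy} observes that a decoder $\rho$ placed after unary pooling has to
supply the missing interactions. For polynomial decoders we can say how much is required.

\begin{corollary}
Let $1\le j\le k<n$ and $0<\eps\le1/4$. Consider the networks $\rho\circ J_ng$, where $g$ is a
$j$-ary kernel of arbitrary finite output dimension and $\rho$ is a polynomial of degree at most
$\Delta$. They approximate $J_nf$ within $\eps$ for every $f:\sH^k\to[-1,1]$ if and only if
\[
j\Delta\ \ge\ A_{q,n}(k,\eps)=\Theta\big(\min\{k,\sqrt{\kappa(q+\log(1/\eps))}\}\big).
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:poly}, $\cF_j$ consists of the polynomials of degree at most $j$ in the symbol
counts. Every monomial of degree at most $j\Delta$ is a product of $\Delta$ monomials of degree at
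most $j$. Hence these networks form exactly $\cF_{\min\{n,j\Delta\}}$, and
Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Continuous Inputs}

\begin{corollary}
Let $\sH=[0,1]^D$, $1\le k<n$, $L\ge1$ and $0<\eps\le1/4$. Consider the kernels
$f:\sH^k\to[-1,1]$ that are $L$-Lipschitz for the maximum norm on $\sH^k$. The least $j$ such that
every such $J_nf$ is within $\eps$ of the pooling of a continuous $j$-ary kernel is
\[
\Theta\big(\min\{k,\ \sqrt\kappa\,(L/\eps)^{D/2}\}\big),
\]
with constants depending only on $D$.
\end{corollary}

\begin{proof}
For the upper bound, take the grid of spacing $1/M$ with $M=\lceil2L/\eps\rceil$. It has
$q=(M+1)^D\ge\log(2/\eps)$ points. Proposition~\ref{prop:upper} with $\tau=q$ gives a kernel $g_0$
of arity at most $\min\{k,13\sqrt{\kappa q}\}$ whose pooling is within $\eps/2$ of $J_nf$ on grid
inputs. Let $\xi$ round each coordinate of each element to an adjacent grid value, independently
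and without bias. The kernel $g=E[g_0\circ\xi]$ is continuous, and
$J_ng(\vh)=E[J_ng_0(\xi(\vh))]$ because \eqref{eq:pool} uses distinct positions. Rounding changes
$J_nf$ by at most $L/M\le\eps/2$.

For the lower bound, take a grid of spacing $4\eps/L$ with $q\ge\max\{2,(L/4\eps)^D\}$ points.
Every kernel on this grid that is bounded by $2\eps$ is $L$-Lipschitz, and so extends to an
$L$-Lipschitz kernel on $\sH^k$ with the same bound. Rescaling gives $j\ge A_{q,n}(k,1/2)$, and
Proposition~\ref{prop:count} applies.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Latent Dimension Approaches.}
Much of the theory that followed \citet{murphy} keeps a flexible decoder and limits the dimension
of the pooled vector. \citet{wagstaff} show that DeepSets on $n$ real numbers needs dimension $n$.
\citet{syed} prove a lower bound of order $(D(n-k))^{1/k}$ for $k$-ary pooling on $[0,1]^D$ with
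$k$ fixed. \citet{zweig} separate unary from pairwise pooling exponentially for analytic
activations. These results are incomparable with ours. Like the original hierarchy theorem, ours
concern the pooling layer itself.

\paragraph{Exchangeability and Bounded Indistinguishability.}
By linear programming duality, $\Gamma_{q,n}(k,j)$ is the largest total variation distance between
the $k$-marginals of two exchangeable laws on $\sH^n$ whose $j$-marginals agree. This is the
symmetric case of the bounded indistinguishability of \citet{bivw}. For $q=2$ and $k\le n/64$,
\citet{bmtw} prove the upper bound $O(k^{3/2})e^{-j^2/1156k}$, along with a lower bound
$k^{-1/2}e^{-O(j^2/k)}$. \citet{hv} obtain similar bounds, and both papers derive tradeoffs
between degree and coefficient size for Boolean functions. \citet{w21} determines
$\Gamma_{2,n}(k,k-1)$ for all $k$ up to factors polynomial in $n$. \citet{w26} studies binary
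marginals of general orders, including approximately equal ones, through Hahn polynomials.

The square-root phenomenon for two symbols is therefore due to these authors. What
Theorem~\ref{thm:main} adds is the dependence on the alphabet, together with its interaction with
length, error and magnitude, without logarithmic losses. The upper bounds of \citet{bmtw} and
\citet{w21} handle each possible count vector of the sample separately and add the errors. Over
$q$ symbols there are $\binom{k+q-1}{q-1}$ count vectors, and Proposition~\ref{prop:upper} avoids
this factor.

\paragraph{Sources of the Techniques.}
Proposition~\ref{prop:upper} uses the classical decomposition of bihomogeneous polynomials into
harmonics \citep[Chapter~12]{rudin}. Unitary symmetry is used in a related way in quantum
de~Finetti theorems \citep{ckmr}. Our univariate polynomial vanishes at the first few nodes and is
damped elsewhere, as in \citet{kls}. The growth estimate in Proposition~\ref{prop:size} is a form
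of the known extremal function of the simplex \citep{baran}, and the sparse distribution in
Proposition~\ref{prop:count} is a quadrature in the sense of \citet{tch}. Deducing a lower bound on
magnitude from an upper bound on the gap follows \citet{bmtw}. The upper bound in
Theorem~\ref{thm:adj} is a multivariate version of the truncation of monomials in \citet{nr}.

\section{Conclusions}

The Janossy hierarchy is strict for every nontrivial alphabet, but its robustness is governed by
$t=q+\log(1/\eps)$. When $t$ is at least of order $\min\{k,n-k\}$, a constant fraction of the
arity is indispensable. Below that, the arity can be lowered to order $\sqrt{\kappa t}$ and no
further, and Theorem~\ref{thm:main} gives the kernel magnitude needed along the way.

Two questions remain open. Our constants are far apart, and we do not know whether
$A_{q,n}(k,1/2)/\sqrt{\kappa q}$ has a limit when $1\ll q\ll\min\{k,n-k\}$. Also,
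Theorem~\ref{thm:adj} places the alphabet size at which adjacent levels separate on long inputs
between the orders $k^2$ and $k^4$, but does not determine it.

\appendix
\section{Proofs of Results}\label{app}

Put $d=q-1$ and $r=n-k$. Let $\Lambda_m$ be the set of vectors in $\mathbb Z_{\ge0}^q$ with sum
$m$, and let
\[
N_m=|\Lambda_m|=\prod_{i=1}^d\frac{m+i}{i}.
\]
We use multi-index notation. Symmetrizing a kernel preserves its pooling and does not increase its
norm, so we may regard a $k$-ary kernel as a function on $\Lambda_k$. If $\beta\in\Lambda_n$ is
the vector of symbol counts of $\vh$, then
\begin{equation}\label{eq:K}
J_nf(\beta)=\sum_{\alpha\in\Lambda_k}K(\beta,\alpha)f(\alpha),\qquad
K(\beta,\alpha)=\binom nk^{-1}\prod_{i=1}^q\binom{\beta_i}{\alpha_i}.
\end{equation}

\begin{lemma}\label{lem:poly}
For $0\le j\le n$, the space $\cF_j$ consists of the restrictions to $\Lambda_n$ of the
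polynomials of degree at most $j$. Its dimension is at most $N_j$.
\end{lemma}

\begin{proof}
One inclusion and the dimension bound follow from \eqref{eq:K}. Conversely, a kernel may ignore
some of its arguments, so $\cF_j$ contains $\prod_i\binom{\beta_i}{\alpha_i}$ whenever
$|\alpha|\le j$. These products span the polynomials of degree at most $j$.
\end{proof}

We use three further elementary facts. First, $\Gamma_{q,n}$ is nondecreasing in $q$, since a
kernel on a subalphabet can be extended by zero. Second, $A_{q,n}(k,\eps)\ge1$ for $\eps<1$, since
$J_nf$ can equal $1$ and $-1$ on two constant sequences. Third, if two probability distributions
$\nu_+,\nu_-$ on inputs give equal expectations to every member of $\cF_j$, then
\begin{equation}\label{eq:dual}
\Gamma_{q,n}(k,j)\ge\tfrac12\big(E_{\nu_+}[J_nf]-E_{\nu_-}[J_nf]\big)
\qquad\text{for every }f:\sH^k\to[-1,1].
\end{equation}

We begin with the two upper bounds.

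\upperprop*
\begin{proof}
The arity $k$ always suffices and $\kappa>k$, so we may assume $\tau<k$ and
$13\sqrt{\kappa\tau}<k$.

\emph{Step 1: an operator and its spectrum.}
Let $V_{a,b}$ be the space of complex polynomials in $x,y\in\sC^q$ that are homogeneous of degree
$a$ in $x$ and of degree $b$ in $y$. Declare the monomials
$v_{\beta\alpha}=x^\beta y^\alpha/\sqrt{\beta!\,\alpha!}$ to be orthonormal. This is the Fischer
inner product, which is invariant under unitary changes of variables. Let $X$ be multiplication by
$\sum_ix_iy_i$. Its adjoint is $X^*=\sum_i\partial_{x_i}\partial_{y_i}$, and $X^*X-XX^*$ acts on
$V_{a,b}$ as the scalar $a+b+q$.

Let $Z_s=V_{r+s,s}\cap\ker X^*$. Then $Z_0=V_{r,0}$, and
$V_{r+s,s}=Z_s\oplus XV_{r+s-1,s-1}$ for $s\ge1$. Hence $V_{n,k}$ is the sum of the spaces
$Y_s=X^{k-s}Z_s$ for $0\le s\le k$. The commutation relation gives, by induction on $m$,
\begin{equation}\label{eq:ladder}
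X^*X^mz=m(r+2s+m+d)\,X^{m-1}z\qquad(z\in Z_s).
\end{equation}
Put $\lambda_s=s(s+r+d)$, and let $T=\lambda_kI-XX^*$ on $V_{n,k}$. By \eqref{eq:ladder} with
$m=k-s$, the self-adjoint operator $T$ acts on $Y_s$ as $\lambda_s$. These numbers are distinct, so
the $Y_s$ are its eigenspaces. Let $P_s$ be the orthogonal projection onto $Y_s$. We have
$\dim Y_0=N_r$ and $\dim Y_s\le N_{r+s}N_s$.

\emph{Step 2: the diagonals of the projections.}
Define
\[
K_s(\beta,\alpha)=\frac{N_n}{N_r}\,\langle v_{\beta\alpha},P_sv_{\beta\alpha}\rangle\ \ge0 .
\]
For a unitary matrix $U$, the substitution $(x,y)\mapsto(Ux,\bar Uy)$ preserves $\sum_ix_iy_i$ and
the inner product. It therefore commutes with $T$ and with $P_s$. Write
$V_{n,k}=V_{n,0}\otimes V_{0,k}$. The partial trace of $P_s$ over the second factor commutes with
the action of the unitary group on $V_{n,0}$, which is irreducible. By Schur's lemma, this partial
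trace is the scalar $\dim Y_s/N_n$. Reading off its diagonal entries, we get for every $\beta$
\begin{equation}\label{eq:rows}
\sum_{\alpha\in\Lambda_k}K_s(\beta,\alpha)=w_s:=\frac{\dim Y_s}{N_r}
\le\prod_{i=1}^d\frac{(s+i)(r+s+i)}{i\,(r+i)} .
\end{equation}

We claim that $K_0=K$. The vectors
$X^kx^\gamma=\sum_\alpha\frac{k!}{\alpha!}x^{\gamma+\alpha}y^\alpha$, for $\gamma\in\Lambda_r$,
form an orthogonal basis of $Y_0$. By \eqref{eq:ladder}, their squared norms are $c_0\,\gamma!$
with $c_0$ independent of $\gamma$. Only $\gamma=\beta-\alpha$ can contribute to the entry at
$(\beta,\alpha)$, and so
\[
\langle v_{\beta\alpha},P_0v_{\beta\alpha}\rangle
=\frac{k!^2}{c_0}\prod_i\binom{\beta_i}{\alpha_i}.
\]
Thus $K_0$ is proportional to $K$. Both have row sums $1$, which proves the claim.

\emph{Step 3: reduction to one variable.}
Let $Q$ be a real polynomial of degree at most $\ell\le n$ with $Q(0)=1$. For $\|f\|_\infty\le1$
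define
\[
G(\beta)=\frac{N_n}{N_r}\sum_\alpha f(\alpha)\langle v_{\beta\alpha},Q(T)v_{\beta\alpha}\rangle
=\sum_{s=0}^kQ(\lambda_s)\sum_\alpha K_s(\beta,\alpha)f(\alpha).
\]
If $\delta_a$ denotes the $a$-th unit vector, then
\[
XX^*\,x^\beta y^\alpha=\sum_{a,b=1}^q\beta_b\,\alpha_b\;
x^{\beta+\delta_a-\delta_b}\,y^{\alpha+\delta_a-\delta_b}.
\]
The diagonal entry of $(XX^*)^m$ at $(\beta,\alpha)$ is the coefficient of $x^\beta y^\alpha$ in
$(XX^*)^mx^\beta y^\alpha$. It is a sum over the sequences of $m$ moves $\delta_a-\delta_b$ that add
up to zero. For fixed $\alpha$, each term is a constant times a product of $m$ affine functions of
$\beta$. A sequence that would create a negative exponent has a vanishing factor, so the same
formula holds on all of $\Lambda_n$. Hence $G$ is a polynomial of degree at most $\ell$ in $\beta$,
and $G\in\cF_\ell$ by Lemma~\ref{lem:poly}. By Step~2,
\begin{equation}\label{eq:onevar}
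\|G-J_nf\|_\infty\le\sum_{s=1}^kw_s\,|Q(\lambda_s)| .
\end{equation}

\emph{Step 4: the choice of $Q$.}
Let $M=\lceil4\sqrt{\lambda_k/\lambda_\tau}\rceil$. Let $S$ be the polynomial of degree $M-1$
defined by $S(\lambda_k\sin^2\theta)=\sin^2(M\theta)/(M\sin\theta)^2$, so that $S(0)=1$. Take
\[
Q(\lambda)=S(\lambda)^{3\tau}\prod_{i=1}^\tau\Big(1-\frac\lambda{\lambda_i}\Big).
\]
We have $\lambda_k/\lambda_\tau=k(n+d)/(\tau(\tau+r+d))\le\kappa/\tau$. So the degree of $Q$ is at
most $\tau+12\sqrt{\kappa\tau}\le13\sqrt{\kappa\tau}$.

The terms of \eqref{eq:onevar} with $s\le\tau$ vanish. Fix $\tau<s\le k$ and put
$u=\lambda_s/\lambda_\tau\ge s/\tau$. Then
\[
|S(\lambda_s)|\le\frac{\lambda_k}{M^2\lambda_s}\le\frac1{16u},\qquad
\prod_{i=1}^\tau\Big|1-\frac{\lambda_s}{\lambda_i}\Big|
\le\prod_{i=1}^\tau\frac{u\tau^2}{i^2}\le(e^2u)^\tau ,
\]
where we used $\lambda_i\ge(i/\tau)^2\lambda_\tau$ and $\tau!\ge(\tau/e)^\tau$. The factors in
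\eqref{eq:rows} are at least $1$, and $d\le\tau$, so the product may be extended to $i\le\tau$.
Since $s(r+s)\le\lambda_s$ and $\tau(r+\tau)\ge\lambda_\tau/2$, this gives
\[
w_s\le\prod_{i=1}^\tau\frac{4s(r+s)}{(i/\tau)^2\,\tau(r+\tau)}\le(8e^2u)^\tau .
\]
Multiplying the three bounds,
$w_s|Q(\lambda_s)|\le(e^4/512)^\tau u^{-\tau}\le e^{-2\tau}(\tau/s)^\tau$. Finally,
$\sum_{s>\tau}(\tau/s)^\tau\le\tau/(\tau-1)\le2$. So \eqref{eq:onevar} is at most
$2e^{-2\tau}\le e^{-\tau}$.
\end{proof}

For a kernel $\varphi$ on $\Lambda_m$, let
\[
B_m\varphi(\zeta)=\sum_{\alpha\in\Lambda_m}\varphi(\alpha)\frac{m!}{\alpha!}\,\zeta^\alpha
\qquad(\zeta\in\sC^q).
\]
At a probability vector, this is the mean of $\varphi$ over $m$ independent draws.

\sizeprop*
\begin{proof}
By scaling, it suffices to treat $\|G\|_\infty=1$. Write $G=J_ng_0$ with $g_0$ of arity $\ell$,
and set $g=J_jg_0$, so that $J_ng=G$. At every probability vector, $B_\ell g_0=B_jg=B_nG$, and this
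value lies in $[-1,1]$. By homogeneity,
\begin{equation}\label{eq:elevate}
B_jg(\zeta)=\Big(\sum_i\zeta_i\Big)^{j-\ell}B_\ell g_0(\zeta)\qquad(\zeta\in\sC^q).
\end{equation}

The form $R(x)=B_\ell g_0(x_1^2,\dots,x_q^2)$ has degree $2\ell$ and is bounded by $1$ on the real
unit sphere. On a great circle it is a trigonometric polynomial of degree at most $2\ell$ in the
angle $\theta$. By the maximum principle, it is bounded by $e^{2\ell|\operatorname{Im}\theta|}$ for
complex $\theta$. Taking $\theta$ purely imaginary and using homogeneity and continuity, we obtain
\[
|R(u+\mathrm iv)|\le(|u|+|v|)^{2\ell}\qquad\text{for orthogonal }u,v\in\sR^q\text{ with }|u|\ge|v|.
\]

Now let $\sum_i|\zeta_i|\le1$, and put $\sigma=|\sum_i\zeta_i|$ and $\eta=\sqrt{1-\sigma^2}$.
Multiplying $\zeta$ by a phase does not change $|B_jg(\zeta)|$, so assume $\sum_i\zeta_i=\sigma$.
Choose $x=u+\mathrm iv$ with $x_i^2=\zeta_i$. Then $u\perp v$, $|u|^2-|v|^2=\sigma$ and
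$|u|^2+|v|^2\le1$, whence $(|u|+|v|)^2\le1+\eta$. By \eqref{eq:elevate} and $j-\ell\ge j/2$,
\begin{equation}\label{eq:growth}
|B_jg(\zeta)|\le\sigma^{j/2}(1+\eta)^\ell\le\sigma^{j/4}e^{-j\eta^2/8+\ell\eta}
\le\sigma^{j/4}e^{2\ell^2/j}.
\end{equation}

Let $w$ be uniform on the unit sphere of $\sC^q$. The monomials $w^\alpha$, $\alpha\in\Lambda_j$,
are orthogonal, with $E|w^\alpha|^2=\alpha!/(j!\,N_j)$ \citep[Section~1.4]{rudin}. Hence
\[
g(\alpha)\,z^\alpha=N_j\,E\big[B_jg(z_1\bar w_1,\dots,z_q\bar w_q)\,w^\alpha\big].
\]
Choose a unit vector $z$ that maximizes $|z^\alpha|$. Since $\sum_i|z_iw_i|\le1$, we may apply
\eqref{eq:growth} with $\sigma=|\langle z,w\rangle|$. The variable $\sigma^2$ has the
$\mathrm{Beta}(1,d)$ law, so
\[
|g(\alpha)|\le N_j\,e^{2\ell^2/j}\,E[\sigma^{j/4}]
=e^{2\ell^2/j}\prod_{i=1}^d\frac{j+i}{j/8+i}\le8^de^{2\ell^2/j}.\qedhere
\]
\end{proof}

We turn to the lower bounds.

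\countprop*
\begin{proof}
Put $v=k^2/\kappa$. We first show that for all integers $d\ge1$ and $j\ge0$,
\begin{equation}\label{eq:claim}
d\le2v\quad\text{and}\quad j+d\le\frac{\sqrt{\kappa d}}{100}
\qquad\Longrightarrow\qquad\Gamma_{d+1,n}(k,j)\ge1-3^{-d}.
\end{equation}

Work with $d+1$ symbols. Let $\nu_-$ be uniform on $\Lambda_n$. If $\beta\sim\nu_-$ and
$\alpha\sim K(\beta,\cdot)$, then $\alpha$ is uniform on $\Lambda_k$. Indeed,
$\sum_\beta\prod_i\binom{\beta_i}{\alpha_i}$ is the coefficient of $z^n$ in $z^k(1-z)^{-k-d-1}$,
which does not depend on $\alpha$. The space $\cF_j$ contains the constants and has dimension at
most $N_j$. By Carath\'eodory's theorem, some distribution $\nu_+$ with at most $N_j$ atoms agrees
with $\nu_-$ on $\cF_j$.

Let $R=4\sqrt{vd}$. Let $\mathcal S$ be the set of $\alpha\in\Lambda_k$ with
$\|\alpha-k\beta/n\|_1\le R$ for some atom $\beta$ of $\nu_+$.

We use the following inequality of \citet{hoeffding}. In a sample of size $m$ drawn without
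replacement, the number of marked items deviates from its mean by at least $a$ in a given direction
with probability at most $e^{-2a^2/m}$. We apply it to the sample or to its complement, so that
$m=\min\{k,r\}\le2v$. Since
$\|\alpha-k\beta/n\|_1=2\max_I\sum_{i\in I}(\alpha_i-k\beta_i/n)$, where $I$ ranges over sets of
symbols, every atom $\beta$ satisfies
\[
\sum_{\alpha\notin\mathcal S}K(\beta,\alpha)\le2^{d+1}e^{-R^2/2m}\le(4e^{-4})^d\le0.074^d .
\]

Next we bound $|\mathcal S|$. A point $\alpha$ is determined by its first $d$ coordinates. For a
given atom, the unit cubes in $\sR^d$ centred at the relevant points lie in an $\ell_1$ ball of
radius $R+d/2$. Since $d\le\sqrt{2vd}$, there are at most
\[
\frac{(2R+d)^d}{d!}\le\big(e(8+\sqrt2)\sqrt{v/d}\,\big)^d\le\big(25.6\sqrt{v/d}\,\big)^d
\]
of them. Also $N_j/N_k\le((j+d)/k)^d\le(\sqrt{d/v}/100)^d$. Therefore $|\mathcal S|/N_k\le0.256^d$.
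Let $f$ equal $1$ on $\mathcal S$ and $-1$ elsewhere. Then \eqref{eq:dual} bounds the gap below by
$1-0.074^d-0.256^d\ge1-3^{-d}$, which proves \eqref{eq:claim}.

Now let $B=\min\{k,\sqrt{\kappa q}\}$ and $A=A_{q,n}(k,1/2)$. We apply \eqref{eq:claim} on a
subalphabet, with $d=\lceil10^{-5}B^2/\kappa\rceil$.

If $d=1$, then $d\le2v$ by \eqref{eq:kappa}. So
$A\ge\max\{1,\lfloor\sqrt\kappa/100\rfloor\}\ge\sqrt\kappa/200$.

If $d\ge2$, then $d\le2\cdot10^{-5}\min\{v,q\}$. In particular $d+1\le q$, and
$d\le\sqrt{\kappa d}/200$ because $v\le\kappa$. So \eqref{eq:claim} applies to every
$j\le\sqrt{\kappa d}/200$.

In both cases $A\ge\sqrt{\kappa d}/200\ge10^{-5}B$.
\end{proof}

\windprop*
\begin{proof}
We use the Grace--Walsh--Szeg\H{o} theorem \citep[see][]{bb}. It states that if a polynomial
$\Phi(z_1,\dots,z_n)$ is symmetric and affine in each variable, and all $z_i$ lie in a closed
half-plane, then $\Phi(z)=\Phi(\zeta,\dots,\zeta)$ for some $\zeta$ in that half-plane.

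Let $j=A_{q,n}(k,\eps)\ge1$. If $j+1>k/2$, then $j>k/4$ and we are done. Otherwise put
\[
\phi=\frac{\pi(j+1)}{2k}\le\frac\pi4,\qquad\omega=e^{\mathrm i\phi},\qquad a=\cos\phi .
\]
Restrict to two symbols, and identify them with $\bar\omega$ and $\omega$. Let
$\Phi=e_k/\binom nk$, where $e_k$ is the elementary symmetric polynomial in $n$ variables. The
kernel $f=\operatorname{Re}(\omega^kz_1\cdots z_k)$ is bounded by $1$, and
$J_nf=\operatorname{Re}(\omega^k\Phi)$.

Let $I$ be the segment from $\bar\omega$ to $\omega$. Each point of $I$, and also its reciprocal,
has real part at least $a$. We have the identity
$\Phi(z)=z_1\cdots z_n\,e_r(1/z_1,\dots,1/z_n)/\binom nr$. Applying the quoted theorem to $e_k$ and
to $e_r$ gives
\[
|\Phi(z)|\ge\max\{a^k,\ a^r|z_1\cdots z_n|\}\qquad(z\in I^n).
\]

Move the coordinates from $\bar\omega$ to $\omega$ along $I$, one at a time and each in unit time.
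Let $F(s)$, $0\le s\le n$, be the value of $\omega^k\Phi$ along this path. Then
$\operatorname{Re}F$ is the piecewise linear interpolant of $J_nf$, viewed as a function of the
number of entries equal to $\omega$. At any time at most one coordinate is off the unit circle, and
its modulus is at least $a$. Hence $|F|\ge\delta:=a^{\min\{k,r\}+1}$.

Since $\Phi$ has no zero on the convex set $I^n$, its argument changes by the same amount along
this path as along the diagonal, where $\Phi=\zeta^k$. That amount is $2k\phi=(j+1)\pi$. As
$F(0)=1$, there are times $s_0<\dots<s_{j+1}$ with $(-1)^i\operatorname{Re}F(s_i)\ge\delta$.

Suppose a univariate polynomial $P$ is at distance less than $\delta$ from $J_nf$ at
$0,1,\dots,n$. Then its piecewise linear interpolant changes sign at least $j+1$ times. So does the
sequence $P(0),\dots,P(n)$, and thus $\deg P\ge j+1$. By Lemma~\ref{lem:poly},
$\eps\ge\Gamma_{2,n}(k,j)\ge\delta$.

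Finally, $\cos\phi\ge e^{-\phi^2}$ on $[0,\pi/4]$, and $\min\{k,r\}+1\le4k^2/\kappa$ by
\eqref{eq:kappa}. Therefore $\log(1/\eps)\le\pi^2(j+1)^2/\kappa\le4\pi^2j^2/\kappa$.
\end{proof}

The four propositions combine as follows.

\mainthm*
\begin{proof}
\emph{Upper bound.} Put
\[
\ell=\big\lfloor13\sqrt{\kappa\lceil t\rceil}\big\rfloor\le19\sqrt{\kappa t},\qquad
j=\Big\lceil38\sqrt{\kappa t}+\frac{725\,\kappa t}{\log W}\Big\rceil .
\]
We show that $A_{q,n}(k,\eps,W)\le\min\{k,j\}$. The arity $k$ suffices with $g=f$, so assume $j<k$.
Proposition~\ref{prop:upper} gives $G\in\cF_\ell$ within $\eps$ of $J_nf$, and thus
$\|G\|_\infty\le2$. By Proposition~\ref{prop:size}, $G=J_ng$ for a $j$-ary kernel with
\[
\log\|g\|_\infty\le\log2+(q-1)\log8+\frac{2\ell^2}j\le3t+\frac{722\,\kappa t}j
\le\frac{725\,\kappa t}j\le\log W .
\]
The third inequality uses $j<\kappa$.

\emph{Lower bound.} Below, $c_1,c_2$ are positive absolute constants.
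Propositions~\ref{prop:count} and~\ref{prop:wind} give
\begin{equation}\label{eq:free}
A_{q,n}(k,\eps')\ge c_1\min\big\{k,\sqrt{\kappa(q+\log(1/\eps'))}\big\}\qquad(0<\eps'\le1/2).
\end{equation}
Let $j=A_{q,n}(k,\eps,W)\ge1$. By \eqref{eq:free}, $j\ge c_1\min\{k,\sqrt{\kappa t}\}$. It remains
to show that $j$ is at least a constant times $\min\{k,\kappa t/\log W\}$. For this we may assume
$W<\infty$, $\kappa t\le k^2$ and $j\le k/2$. In particular $jn/(n-j)\le2j$.

Given $f$, let $g$ be a $j$-ary kernel bounded by $W$ whose pooling is within $\eps$ of $J_nf$.
Apply Proposition~\ref{prop:upper} to $g/W$, with $j$ in place of $k$ and
$\tau=\lceil t+\log W\rceil$. It approximates $J_ng$ within $We^{-\tau}\le\eps$ by a pooling of
arity at most $26\sqrt{j(t+\log W)}$. Since $f$ was arbitrary, \eqref{eq:free} gives
\[
26\sqrt{j(t+\log W)}\ge A_{q,n}(k,2\eps)\ge c_1\sqrt{\kappa t/2}.
\]
Hence $j\ge c_2\,\kappa t/(t+\log W)\ge\frac{c_2}2\min\{k,\kappa t/\log W\}$.
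\end{proof}

It remains to treat adjacent levels.

\adjthm*
\begin{proof}
\emph{The bound $2^{1-k}$.} Take the product kernel on two symbols $\pm1$, and average over
independent inputs with mean $x\in[-1,1]$. Then $J_nf$ becomes $x^k$, and each member of
$\cF_{k-1}$ becomes a polynomial of degree less than $k$. By Chebyshev's theorem, a monic
polynomial of degree $k$ has supremum norm at least $2^{1-k}$ on $[-1,1]$.

\emph{Large alphabets.} We may assume $\sqrt q>k(k-1)$, or else $q\ge4n^2$. By Bertrand's
postulate there is a prime $p$ with $\sqrt q/2\le p\le\sqrt q$. Use the subalphabet $\mathbb F_p^2$.
For $b\in\{0,1\}$, let $P$ be a uniformly random polynomial over $\mathbb F_p$ of degree at most
$k-1$ whose coefficient of $x^{k-1}$ is $b$. Set $h_i=(i\bmod p,\,P(i))$ for $1\le i\le n$. The
values of $P$ at any $k-1$ or fewer distinct points are independent and uniform. Thus the laws of
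$\vh$ for $b=0$ and $b=1$ agree on $\cF_{k-1}$.

Define $f$ on $k$-tuples as follows. If the first coordinates are distinct, interpolate the $k$
points by a polynomial of degree at most $k-1$. Let $f$ be $1$ or $-1$ if its coefficient of
$x^{k-1}$ is $0$ or $1$ respectively. In all other cases let $f=0$. Then
$J_nf(\vh)=(-1)^b\theta$, where $\theta$ is the probability that $k$ distinct random positions are
distinct modulo $p$. By \eqref{eq:dual}, the gap is at least $\theta$. Two distinct random
positions are congruent with probability at most $(\lceil n/p\rceil-1)/(n-1)\le1/p$. So
$\theta\ge1-\binom k2/p\ge1-k(k-1)/\sqrt q$. If $q\ge4n^2$, then $p\ge n$ and $\theta=1$.

\emph{Upper bound.} Let $\|f\|_\infty\le1$. Comparing sampling with and without replacement gives
\[
|J_nf(\beta)-B_kf(\beta/n)|\le k(k-1)/n .
\]
For $x$ on the unit sphere of $\sR^q$, let $\psi(x)=x^{\otimes k}$. Let $M_f$ be the diagonal
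matrix indexed by $\sH^k$ with entries $f$. Then
$B_kf(x_1^2,\dots,x_q^2)=\langle\psi(x),M_f\psi(x)\rangle$. Expand each coordinate of $\psi$ in
spherical harmonics, and write $\psi=\psi_k+\psi'$. Here $\psi_k$ is the component of degree $k$,
and $\psi'$ is a polynomial of degree at most $k-2$.

Let $C_i$ be the Gegenbauer polynomials of this sphere, normalized by $C_i(1)=1$. They satisfy
$C_0=1$, $C_1(s)=s$ and
\[
s\,C_i(s)=\frac{q+i-2}{q+2i-2}\,C_{i+1}(s)+\frac i{q+2i-2}\,C_{i-1}(s)\qquad(i\ge1).
\]
So the coefficient of $C_k$ in the expansion of $s^k$ is
\[
a_k=\prod_{i=1}^{k-1}\Big(1-\frac i{q+2i-2}\Big)\le\exp\Big(-\frac{k(k-1)}{2q+4k}\Big).
\]
Project the identity $\langle\psi(x),\psi(y)\rangle=\langle x,y\rangle^k$ onto harmonics of degree
$k$ in both variables. This gives $\langle\psi_k(x),\psi_k(y)\rangle=a_kC_k(\langle x,y\rangle)$,
and so $|\psi_k(x)|^2=a_k$ for every $x$.

On the sphere, $\langle\psi,M_f\psi\rangle-\langle\psi_k,M_f\psi_k\rangle$ is therefore a polynomial
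of degree at most $2k-2$ that lies within $a_k$ of $B_kf(x_1^2,\dots,x_q^2)$. Averaging it over the
sign changes of $x$ preserves this bound, and gives a polynomial of degree at most $k-1$ in
$x_1^2,\dots,x_q^2$. Substituting $x_i^2=\beta_i/n$ and applying Lemma~\ref{lem:poly} completes the
proof.
\end{proof}

\end{document}
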